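# A Short Proof of the Large Dimensional Performance of Adaptive Subspace Detectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits a theorem of Ben Atitallah, Kammoun, Alouini and Al-Naffouri on the Adaptive Subspace Matched Filter (ASMF). The theorem gives the false alarm and detection probabilities of the ASMF built on the regularized sample covariance matrix (Gaussian clutters) or on the regularized Tyler estimator (compound Gaussian clutters), when the dimension and the number of observations grow proportionally. We prove it under its original assumptions, which include a clutter covariance of bounded norm and a steering vector in a known subspace of fixed dimension. As in the original, the convergence is uniform over regularization parameters bounded away from the lower end of their range. The proof is self-contained and uses no central limit theorem and no result of random matrix theory. Given the training data, the filter output is exactly Gaussian. Its mean and covariance follow from a $2\times2$ block inversion, and the Tyler estimator is located by minimizing a log-determinant over a small set.**

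***Index Terms*—Adaptive Subspace Matched Filters, regularized covariance estimation, Tyler estimator, detection performance, large dimensional regime.**

## I. INTRODUCTION

A radar seldom knows either the exact signature of a target or the covariance of the clutter. The ASMF handles the first uncertainty by testing against a subspace of signatures, and the second by estimating the covariance from signal-free data [2]. When such data are scarce, one uses the regularized sample covariance matrix (RSCM) or, for heavy-tailed clutters, the regularized Tyler estimator (RTE) [3]. Tuning these detectors requires their false alarm and detection probabilities, which Ben Atitallah *et al.* obtained in the large dimensional regime [1, Theorem 5].

Their proof follows [4], [5] and conditions on the observation under test. The randomness then sits in the covariance estimate, whose fluctuations have to be analyzed. This calls for a central limit theorem for resolvents [6] and a computation of characteristic functions. The passage to the RTE uses an estimate of bilinear forms to precision $N^{-1+\epsilon}$ [4], which refines the operator norm approximation of [7]. Uniformity in the regularization parameter is referred to a further argument of [4].

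In this paper, we condition on the training data instead, after which only first order information is needed. We prove that information directly, from block inversion, the symmetries of the Gaussian law and Chernoff bounds. None of the results just listed is used. Uniformity requires no separate argument, because every step allows the regularization parameter to vary with the dimension.

Several ingredients come from earlier work. Conditioning on the training data goes back to Reed, Mallett and Brennan [8], and Robinson, Malinas and Hero [9] used it in large dimension for the matched filter with a random steering vector. Zhou and Xie [10] recently analyzed the diagonally loaded matched filter for one steering vector and a well-conditioned Gaussian clutter. Neither work covers subspace detection or the RTE. For regularization bounded away from zero, the limits that we derive for the RSCM are classical [11]. Proving entrywise estimates by block inversion and extending them by Gaussian invariance is also standard [12].

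For Tyler's estimator, the log-determinant potential, the use of rotational invariance and the idea that the rows of its Hessian are spread out are taken from Zhang, Cheng and Singer [13]. Their method was extended to the RTE in [14], and a step of it was corrected in [15]. The inspection of extreme weights is borrowed from [7]. Our variant is a single constrained minimization, which replaces both the inversion of the Hessian and the fixed point theorem of [13]. It also needs no quantitative control of the small eigenvalues of the covariance. Such control is present in [4], where the parameter $\gamma_N$ below stays away from zero, and in [15], but it does not follow from the assumptions of [1].

Section II describes the model. Section III presents the estimators and their asymptotic behaviour, and Section IV states the theorem. The proofs are in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order on Hermitian matrices, and $\mathbf e_j$ for the canonical basis vectors. Gaussian vectors are circular complex. A quantity is $\tilde O(z)$ if, with probability tending to one, its norm is at most $z$ times a fixed power of $\log n$, simultaneously for all the indices involved. We set $\varepsilon\triangleq n^{-1/2}$.

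## II. PROBLEM STATEMENT

Under hypothesis $\mathcal H_\beta$, $\beta\in\{0,1\}$, the detector receives
$$y=\beta\alpha v+x\in\mathbb C^N,$$
together with signal-free observations $x_1,\dots,x_n$. We let $N,n\to\infty$ with $c_N\triangleq N/n\to c\in(0,\infty)$, and usually omit the index $N$.

**Assumption A-1** (Clutter). We have $x=\sqrt\tau\,C^{1/2}w$ and $x_i=\sqrt{\tau_i}\,C^{1/2}w_i$, where:

- $w,w_1,\dots,w_n$ are independent standard Gaussian vectors;
- $C\succeq0$, $\operatorname{tr}C=N$ and $\limsup\|C\|<\infty$;
- for *Gaussian* clutters, $\tau=\tau_i=1$. For *compound Gaussian* clutters, these scalars are positive and independent of the Gaussian vectors, and $\tau$ has a fixed distribution.

**Assumption A-2** (Signal).

- $H$ is an $N\times r$ matrix with unit norm columns, $r$ is fixed, and $\liminf\lambda_{\min}(H^*CH)>0$;
- $\|v\|=1$ and $0<\liminf\alpha\le\limsup\alpha<\infty$.

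The signal model of [1] is $v\in\operatorname{range}H$. Given a covariance estimate $M\succ0$, the ASMF statistic is
$$S(M)=\frac{y^*M^{-1}H(H^*M^{-1}H)^{-1}H^*M^{-1}y}{y^*M^{-1}y}.$$
A unitary change of basis preserves the problem, so we take $C$ diagonal throughout.

## III. ESTIMATION OF THE CLUTTER COVARIANCE MATRIX

### A. Regularized sample covariance matrix

Fix $\kappa>0$. For $\rho\in\mathcal R^{\rm RSCM}_\kappa\triangleq[\kappa,1]$, the RSCM is
$$\hat R(\rho)=\frac{1-\rho}{n}\sum_{i=1}^nx_ix_i^*+\rho I .$$
For $\rho\in(0,1]$, let $m(\rho)$, denoted $m_N(-\rho)$ in [1], be the positive solution of
$$\frac1{m(\rho)}=\rho+\frac{1-\rho}{n}\operatorname{tr}CQ_N(\rho),\qquad Q_N(\rho)\triangleq\big(I+(1-\rho)m(\rho)C\big)^{-1}.\tag{1}$$

### B. Regularized Tyler estimator

For $\rho\in\mathcal R^{\rm RTE}_\kappa\triangleq[\kappa+\max(0,1-c^{-1}),1]$, the RTE is the positive definite solution of
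$$\hat C(\rho)=\frac{1-\rho}{n}\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\hat C(\rho)^{-1}x_i}+\rho I.\tag{2}$$
It does not depend on the $\tau_i$. There is at most one solution. Indeed, if $\hat C_1\preceq s\hat C_2$ for two solutions, with $s$ minimal, then (2) gives $\hat C_1\preceq s\hat C_2-(s-1)\rho I$, which forces $s\le1$.

Define $\gamma_N(\rho)>0$ and $\underline\rho$ by
$$\frac1N\operatorname{tr}C\big(\rho\gamma_N(\rho)I+(1-\rho)C\big)^{-1}=1,\qquad 
\underline\rho\triangleq\rho\Big(\rho+\frac{1}{\gamma_N(\rho)}\frac{1-\rho}{1-(1-\rho)c}\Big)^{-1}.\tag{3}$$
As in [1], statements about the RTE presuppose that $\gamma_N(\rho)$ exists. This means $\operatorname{rank}C>N(1-\rho)$, and is automatic when $C$ is invertible.

### C. A common parametrization

For $\theta\ge0$, set
$$Q=(I+\theta C)^{-1},\qquad K=I-Q=\theta CQ,\qquad \ell=\tfrac1n\operatorname{tr}K,$$
$$\Delta=1-\tfrac1n\operatorname{tr}K^2,\qquad q=\tfrac1N\operatorname{tr}CQ,\qquad B=CQ/q.$$
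Since $(1+\theta\|C\|)^{-1}\le q\le\|CQ\|=\|C\|(1+\theta\|C\|)^{-1}$, we have
$$\|B\|\le\|C\|,\qquad \|C\|^{-1}I\preceq Q/q\preceq(1+\theta\|C\|)I,\qquad K=(\ell/c_N)B,\qquad 1-\ell\le\Delta\le1.\tag{4}$$
When $\ell<1$, put $W=[w_1,\dots,w_n]$ and
$$\lambda=\frac{\theta}{1-\ell},\qquad X=\sqrt{\lambda/n}\;C^{1/2}W,\qquad T=(I+XX^*)^{-1},\qquad G=Q^{-1/2}TQ^{-1/2}.$$

Each estimator comes with its own value of $\theta$.

- **RSCM.** Take $\theta=(1-\rho)m(\rho)$, so that $Q=Q_N(\rho)$. Equation (1) reads $1-\ell=\rho m(\rho)$. Hence $\lambda=(1-\rho)/\rho$ and $T=\rho\hat R(\rho)^{-1}$. Moreover $\theta\le\lambda\le1/\kappa$, and $\ell\le c_N\theta$ gives $1-\ell\ge(1+c_N\lambda)^{-1}$.
- **RTE.** Take $\theta=(1-\rho)/(\rho\gamma_N(\rho))$. Equation (3) reads $\ell=c_N(1-\rho)$, so $\ell\le1-c\kappa+o(1)$. Here $\theta$ may be unbounded.

In both cases $\ell\le1-\delta$ for large $N$, with $\delta>0$ depending only on $c$ and $\kappa$.

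### D. Asymptotic behaviour of the estimators

In this subsection, A-1 holds, and $\theta$ and $\rho$ are deterministic but may depend on $N$.

**Proposition 1.** *If $\ell\le1-\delta$ for a fixed $\delta>0$, then*
$$G_{jk}=I_{jk}+\tilde O\big(\varepsilon\sqrt{K_{jj}K_{kk}}\big),\qquad (GBG)_{jk}=B_{jk}/\Delta+\tilde O(\varepsilon).$$
*In particular, $\|G\|_F=\tilde O(\sqrt n)$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Let $\rho\in\mathcal R_\kappa^{\rm RTE}$, let $\theta$ be the value attached to the RTE, and let $\eta=n^{-1/3}$. With probability tending to one, (2) has a solution and*
$$e^{-3\eta}\,T\preceq\rho\,\hat C(\rho)^{-1}\preceq e^{3\eta}\,T.$$

*Proof.* See Appendix B. ∎

Let $\hat G\triangleq\rho\,Q^{-1/2}M^{-1}Q^{-1/2}$, where $M$ is the RSCM (Gaussian clutters) or the RTE, with $\rho$ in the corresponding interval. The next statement is all that we need about either estimator.

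**Corollary 3.** *For deterministic vectors $a,b$ of bounded norm, the following limits hold in probability:*
$$a^*\hat Gb-a^*b\to0,\qquad a^*\hat GB\hat Gb-\frac{a^*Bb}{\Delta}\to0,\qquad \frac1Nw^*B^{1/2}\hat GB^{1/2}w\to1.$$

*Proof.* See Appendix C. ∎

## IV. PERFORMANCE OF THE ASMF DETECTORS

For $\rho\in(0,1]$, define as in [1]
$$A(\rho)=\rho^2\frac{(H^*Q_N(\rho)H)^{-1}}{\frac1N\operatorname{tr}CQ_N(\rho)},\qquad \mu(\rho)=\frac1\rho H^*Q_N(\rho)v,$$
$$\Sigma(\rho)=\frac1{\rho^2}\,\frac{H^*CQ_N(\rho)^2H}{1-c\,m(\rho)^2(1-\rho)^2\frac1N\operatorname{tr}C^2Q_N(\rho)^2}.$$
For a threshold $t>0$ and a standard Gaussian vector $u\in\mathbb C^r$, let
$$P_N(\rho,a)\triangleq\mathbb P\Big[\big\|A(\rho)^{1/2}\big(\Sigma(\rho)^{1/2}u+a\mu(\rho)\big)\big\|^2>t\Big].$$

**Theorem 4** (False alarm and detection probabilities). *Let A-1 and A-2 hold, and fix $t>0$ and $\beta\in\{0,1\}$.*

*1) Gaussian clutters:*
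$$\sup_{\rho\in\mathcal R^{\rm RSCM}_\kappa}\Big|\,\mathbb P\big[S(\hat R(\rho))>\tfrac tN\,\big|\,\mathcal H_\beta\big]-P_N(\rho,\beta\alpha)\Big|\to0.$$

*2) Compound Gaussian clutters: if $v\in\operatorname{range}H$, then*
$$\sup_{\rho\in\mathcal R^{\rm RTE}_\kappa}\Big|\,\mathbb P\big[S(\hat C(\rho))>\tfrac tN\,\big|\,\mathcal H_\beta\big]-\mathbb E_\tau P_N\big(\underline\rho,\beta\alpha/\sqrt\tau\big)\Big|\to0.$$
*The same holds for an arbitrary unit vector $v$ if $\gamma_N$ is bounded away from zero, uniformly on $\mathcal R^{\rm RTE}_\kappa$.*

*Proof.* See Appendix D. ∎

For $v\in\operatorname{range}H$, this is Theorem 5 of [1], with the substitution of $\underline\rho$ for $\rho$ that is prescribed for the RTE in [1, Section IV and Appendix A]. The theorem also covers steering vectors outside the subspace. For the RTE, the condition on $\gamma_N$ holds whenever $\liminf\lambda_{\min}(C)>0$, since (3) gives $\gamma_N\ge\lambda_{\min}(C)$. Remark 2 shows that this condition cannot simply be dropped when $v\notin\operatorname{range}H$.

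## V. CONCLUSION

We have rederived the asymptotic false alarm and detection probabilities of [1] without studying the fluctuations of either covariance estimate. The Gaussian law in the limit comes from the observation under test. The training data enter only through the three laws of large numbers of Corollary 3, which have elementary proofs for both estimators.

## APPENDIX A: PROOF OF PROPOSITION 1

We first record a Chernoff bound. Let $g$ be a standard Gaussian vector independent of a Hermitian matrix $M$. Diagonalizing $M$ and using $e^{-x}/(1-x)\le e^{x^2}$ for $|x|\le1/2$ gives
$$\mathbb P\big[|g^*Mg-\operatorname{tr}M|>s\|M\|_F\big]\le3e^{-s/2}.\tag{5}$$
We take $s=10\log n$, which permits a union bound over $O(n^2)$ such forms. By polarization, a matrix $V$ made of one or two independent standard Gaussian rows, independent of $M$, satisfies $VMV^*=(\operatorname{tr}M)I+\tilde O(\|M\|_F)$.

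Let $\tilde T=(I+X^*X)^{-1}$, so that $TX=X\tilde T$, and let $J$ be a set of one or two row indices. A subscript $J$ selects the rows $J$ of $X$ or $W$, or the $J\times J$ block of $T,G,C,Q,K,B$. A superscript $J$ marks a matrix computed after deleting these coordinates. Such a matrix is independent of $W_J$. Block inversion gives
$$T_J=(I+X_J\tilde T^JX_J^*)^{-1},\qquad T_{J^c,J}=-T^JX^JX_J^*T_J,\qquad T^J\preceq T_{J^c}.\tag{6}$$

*1) Entries of $G$.* Let $\xi=\frac1n\operatorname{tr}\tilde T$. The matrices $\tilde T$ and $\tilde T^J$ lie between $0$ and $I$ and differ by rank at most two. Therefore (5) yields
$$\tfrac1nW_J\tilde T^JW_J^*=\xi I+\tilde O(\varepsilon).\tag{7}$$
Call $\xi_j\geq0$ the left side of (7) for $J=\{j\}$. Since $\operatorname{tr}(I-\tilde T)=\operatorname{tr}(I-T)$, (6) gives
$$1-\xi=\frac1n\sum_{j=1}^N\frac{\lambda C_{jj}\xi_j}{1+\lambda C_{jj}\xi_j}.$$
The right side is nondecreasing in each $\xi_j$, and it equals $\ell$ when all $\xi_j=1-\ell$. Hence $\xi,\xi_1,\dots,\xi_N$ cannot all lie strictly on the same side of $1-\ell$. By (7), it follows that $\xi=1-\ell+\tilde O(\varepsilon)$.

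As $1-\ell\ge\delta$, we obtain $T_J^{-1}=I+\theta C_J^{1/2}(I+E)C_J^{1/2}$ with $E=\tilde O(\varepsilon)$. Equivalently,
$$G_J=\big(I+K_J^{1/2}EK_J^{1/2}\big)^{-1}=I-K_J^{1/2}E(I+K_JE)^{-1}K_J^{1/2}.$$
This proves the first estimate, and with it the bound on $\|G\|_F$.

*2) Entries of $F\triangleq GBG=q^{-1}Q^{-1/2}TCTQ^{-1/2}$.* Set
$$\Psi=\lambda X^*TCTX=\lambda\tilde T(X^*CX)\tilde T,\qquad\zeta=\tfrac1n\operatorname{tr}\Psi .$$
The second identity in (6) gives
$$F_J=G_JB_J^{1/2}\big(I+\tfrac1nW_J\Psi^JW_J^*\big)B_J^{1/2}G_J.\tag{8}$$
The nonzero eigenvalues of $\Psi$ are those of
$$\lambda C^{1/2}(T-T^2)C^{1/2}\preceq\lambda C^{1/2}TC^{1/2}=\frac{K^{1/2}GK^{1/2}}{1-\ell}.$$
Thus $\zeta$ is bounded with probability tending to one, and $\|\Psi\|_F\le\|G\|_F/\delta=\tilde O(\sqrt n)$. The same bound holds for $\Psi^J$, by the last relation in (6).

Deleting the rows $J$ changes each of $\tilde T$ and $X^*CX$ by rank at most two. So $\Psi-\Psi^J$ has rank at most six, and its trace is $\tilde O(\sqrt n)$. Applying (5) in (8), we get
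$$F_{jk}=(1+\zeta)B_{jk}+\tilde O(\varepsilon).$$

It remains to identify $\zeta$. Using $\theta q\le1$ and $\theta qB=K$,
$$(1-\ell)\zeta=\frac\theta n\operatorname{tr}C(T-T^2)=\frac1n\operatorname{tr}KG-\frac{\theta q}n\operatorname{tr}QF=\ell-\frac{1+\zeta}{n}\operatorname{tr}QK+\tilde O(\varepsilon).$$
Since $1-\ell+\frac1n\operatorname{tr}QK=\Delta\ge\delta$, this says that $1+\zeta=1/\Delta+\tilde O(\varepsilon)$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

If $\rho=1$, then $\hat C=T=I$. Assume therefore that $\rho<1$, so $\ell>0$. For $h\in\mathbb R^n$, define
$$M(h)=I+X\operatorname{diag}(e^{h_i})X^*,\qquad \Phi(h)=\log\det M(h)-\ell\sum_ih_i .$$
Then
$$\partial_i\Phi=L_i-\ell,\qquad L_i(h)\triangleq e^{h_i}\big(X^*M(h)^{-1}X\big)_{ii}.$$
At a critical point, $e^{h_i}=\ell/(X^*M(h)^{-1}X)_{ii}$ for all $i$. Because $\ell=c_N(1-\rho)$, the matrix $\rho M(h)$ then solves (2). Since $M(0)=T^{-1}$, it suffices to find a critical point with $\|h\|_\infty\le3\eta$.

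*1) Three properties of $\Pi\triangleq X^*TX=I-\tilde T$.* We have $0\preceq\Pi\preceq I$, and $\Pi$ has the same nonzero eigenvalues as $I-T$. Put
$$\nu_i=(\Pi-\Pi^2)_{ii}\ge0,\qquad \nu=\frac1n\sum_i\nu_i,\qquad\sigma_i=\sum_{j\ne i}|\Pi_{ij}|^2 .$$
With probability tending to one:

- (a) $\nu>0$ and $\operatorname{tr}\Pi-n\ell=\tilde O(\varepsilon n\nu)$;
- (b) $\Pi_{ii}=\ell+\tilde O(\varepsilon\ell)$ and $\nu_i=\nu+\tilde O(\varepsilon\ell)$ for all $i$;
- (c) for each $i$, all but at most $n/4$ indices $j$ satisfy $|\Pi_{ij}|^2\ge\sigma_i/(10n)$.

For (a), Proposition 1 gives
$$\operatorname{tr}\Pi-n\ell=\sum_jQ_{jj}(1-G_{jj})=\tilde O(\varepsilon\operatorname{tr}QK),\tag{9}$$
as well as $1-T_{jj}=(1+o(1))K_{jj}$. When $C_{jj}>0$, the Cauchy–Schwarz inequality and (5), applied to the row $X_j$, give
$$(T-T^2)_{jj}=\|X_j\tilde T\|^2\ge\frac{(X_j\tilde TX_j^*)^2}{\|X_j\|^2}=\frac{(1-T_{jj})^2}{\|X_j\|^2}=(1+o(1))(1-\ell)Q_{jj}K_{jj}.$$
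Summing over $j$ yields $n\nu\ge\frac\delta2\operatorname{tr}QK>0$, which proves (a).

For (b), Proposition 1 and (4) give
$$\|\Pi\|_F=\|K+Q^{1/2}(I-G)Q^{1/2}\|_F=\tilde O(\sqrt n\,\|K\|)=\tilde O(\sqrt n\,\ell).$$
The law of $W$ is invariant under right multiplication by a unitary matrix, so the law of $\Pi$ is invariant under unitary conjugation. Let $Y$ be the traceless part of $\Pi$ or of $\Pi-\Pi^2$. Jointly with $\|Y\|_F$, the entry $Y_{ii}$ is distributed as $g^*Yg/\|g\|^2$, with $g$ an independent standard Gaussian vector. By (5), $Y_{ii}=\tilde O(\|\Pi\|_F/n)=\tilde O(\varepsilon\ell)$. Together with (9) and $\operatorname{tr}QK\le n\ell$, this proves (b).

For (c), conjugate by the unitary matrices that fix $\mathbf e_i$. This shows that $(\Pi_{ij})_{j\ne i}$ is distributed as $\sqrt{\sigma_i}\,g/\|g\|$, with $g\in\mathbb C^{n-1}$ standard Gaussian. Now $\mathbb P[|g_j|^2<1/5]<1/5$. Outside an event of exponentially small probability, at most $n/4-1$ coordinates have $|g_j|^2<1/5$, and $\|g\|^2\le2n$. A union bound over $i$ proves (c).

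The rest of the argument is deterministic.

*2) A constrained minimum.* Minimize $\Phi$ over the compact set
$$\Big\{h=a\mathbf 1+\eta p:\ |a|\le2\eta,\ \ \textstyle\sum_jp_j=0,\ \ \|p\|_\infty\le1\Big\}.$$
We show that a minimizer has $\|p\|_\infty<1$ and $|a|<2\eta$. It is then an interior point of this subset of $\mathbb R^n$, and hence the critical point that we need.

*The constraint on $p$ is inactive.* With $D=\operatorname{diag}(e^{h_j}-1)$, we have
$$X^*M(h)^{-1}X=\Pi(I+D\Pi)^{-1}=\Pi-\Pi D\Pi+\Pi D(I+\Pi D)^{-1}\Pi D\Pi .$$
The $(i,i)$ entry of the last term is $O(\eta^2\Pi_{ii})$, because $\|\Pi\mathbf e_i\|^2\le\Pi_{ii}$. Hence
$$L_i(h)=\Pi_{ii}(1+h_i)-\sum_j|\Pi_{ij}|^2h_j+O(\eta^2\Pi_{ii}).$$
By (b), uniformly over $i$ and over the set,
$$L_i(h)=\ell+\nu a+\eta\Lambda_i+o(\eta\ell),\qquad \Lambda_i\triangleq\nu_ip_i+\sum_j|\Pi_{ij}|^2(p_i-p_j).\tag{10}$$

Suppose that $\|p\|_\infty=1$, and let $p_i>0$ and $p_k<0$ be the largest and smallest coordinates. Then $\Lambda_i\ge0\ge\Lambda_k$. If $p_i=1$, the numbers $1-p_j$ lie in $[0,2]$ and sum to $n$. The indices that satisfy the inequality in (c) carry at least $n/2$ of this sum. Thus
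$$\Lambda_i\ge\nu_i+\frac{\sigma_i}{20}\ge\frac{\nu_i+\sigma_i}{20}=\frac{\Pi_{ii}(1-\Pi_{ii})}{20}\ge\frac{\delta\ell}{40}.$$
If $p_k=-1$, the same argument gives $\Lambda_k\le-\delta\ell/40$. In either case, (10) shows that $L_i>L_k$. Lowering $p_i$ and raising $p_k$ by the same small amount then decreases $\Phi$ within the set, a contradiction.

*The constraint on $a$ is inactive.* The derivative of $\Phi$ in $a$ is $\sum_iL_i(h)-n\ell$, and $\sum_iL_i(h)=N-\operatorname{tr}M(h)^{-1}$ is nondecreasing in every $h_j$. If $\pi_1,\dots,\pi_n$ are the eigenvalues of $\Pi$, then for real $b$,
$$\sum_iL_i(b\mathbf 1)-\operatorname{tr}\Pi=\sum_k\frac{(e^b-1)\pi_k(1-\pi_k)}{1+(e^b-1)\pi_k}.$$
For $b=\pm\eta$, this has the sign of $b$ and modulus at least $(1-e^{-\eta})n\nu$. By (a),
$$\sum_iL_i(-\eta\mathbf 1)<n\ell<\sum_iL_i(\eta\mathbf 1).$$
If $a=2\eta$, then all $h_j\ge\eta$, so decreasing $a$ decreases $\Phi$. If $a=-2\eta$, then all $h_j\le-\eta$, so increasing $a$ decreases $\Phi$. Both cases are therefore excluded. ∎

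**Remark 1.** Property (c) and the splitting of $h$ are needed only for unbounded $\theta$. If $\theta$ is bounded, then $\nu\ge\frac{\delta}{2n}\operatorname{tr}QK$ is of order $\ell$. The same expansion gives $\pm\partial_i\Phi>0$ on the faces $h_i=\pm\eta$ of the cube $[-\eta,\eta]^n$, so the minimum over that cube is interior.

## APPENDIX C: PROOF OF COROLLARY 3

Consider $G$ first, and let $E$ be $G-I$ or $GBG-B/\Delta$. Let $\Omega$ be an independent diagonal matrix with independent uniform phases. Replacing $W$ by $\Omega W$ shows that $\Omega E\Omega^*$ has the same law as $E$. Averaging over $\Omega$,
$$\mathbb E_\Omega|a^*\Omega E\Omega^*b|^2=\Big|\sum_j\bar a_jE_{jj}b_j\Big|^2+\sum_{j\ne k}|a_jE_{jk}b_k|^2\le2\|a\|^2\|b\|^2\max_{j,k}|E_{jk}|^2 .$$
The first two limits follow from Proposition 1. For the third, (5) gives
$$\tfrac1Nw^*B^{1/2}GB^{1/2}w=\tfrac1N\operatorname{tr}BG+\tilde O(\|G\|_F/N)=1+\tilde O(\varepsilon).$$
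This settles the RSCM, for which $\hat G=G$.

For the RTE, Proposition 2 gives $\hat G=G^{1/2}(I+E')G^{1/2}$ with $\|E'\|=O(\eta)$. This transfers the third limit. It also gives
$$\|(\hat G-G)b\|\le O(\eta)\,\|G\|_F^{1/2}(b^*Gb)^{1/2}=\tilde O(n^{-1/12}),$$
and likewise for $a$, which transfers the first two. ∎

## APPENDIX D: PROOF OF THEOREM 4

The suprema are outside the probabilities, so it is enough to treat an arbitrary deterministic sequence $\rho=\rho_N$. By dominated convergence, we may also fix $\tau$. It then suffices to show that every subsequence has a further subsequence along which the difference of probabilities vanishes. In every case of the theorem, either $\theta$ is bounded or $v\in\operatorname{range}H$.

*1) The statistic.* Put
$$U=Q^{1/2}H(H^*QH)^{-1/2},\qquad f=\frac{\beta\alpha\,Q^{1/2}v}{\sqrt{q\tau}},\qquad z=\frac{Q^{1/2}y}{\sqrt{q\tau}}=f+B^{1/2}w .$$
Then $U^*U=I_r$, and the statistic $S$ satisfies
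$$NS=\frac{\|(U^*\hat GU)^{-1/2}\,U^*\hat Gz\|^2}{\frac1Nz^*\hat Gz}.\tag{11}$$
The matrix $\hat G$ depends only on $W$. Given $W$, we therefore have exactly
$$U^*\hat Gz\sim\mathcal{CN}\big(U^*\hat Gf,\;U^*\hat GB\hat GU\big).\tag{12}$$

*2) The approximation.* We claim that, for fixed $\tau$, the approximating probability in the theorem is $\mathbb P[\|Z\|^2>t]$, where
$$Z\sim\mathcal{CN}\big(U^*f+o(\|f\|),\;U^*BU/\Delta+o(1)\big).\tag{13}$$
For the RSCM, direct substitution gives $\beta\alpha A^{1/2}\mu=U^*f$ and $A^{1/2}\Sigma A^{1/2}=U^*BU/(1-\frac cN\operatorname{tr}K^2)$. The last denominator is $\Delta+o(1)$.

For the RTE, the same substitution applies with $\theta'=(1-\underline\rho)m(\underline\rho)$ in place of $\theta$. The two parameters coincide when $\rho=1$. Otherwise, writing $\ell'$ for the value of $\ell$ at $\theta'$, (1) and (3) give
$$\frac{\theta'}{\theta}\cdot\frac{1-\ell}{1-\ell'}=\frac{1-c_N(1-\rho)}{1-c(1-\rho)}\to1 .$$
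Since $\ell$ increases with $\theta$, the two factors on the left lie on the same side of $1$. Hence $\theta'/\theta\to1$. Passing from $\theta$ to $\theta'$ thus multiplies $Q$, $K$, $B$ and $f$ by diagonal matrices $I+o(1)$. The new range of $Q^{1/2}H$ has an orthonormal basis $U+o(1)$, and the law of $\|Z\|$ does not depend on the basis chosen. This proves (13).

*3) The case of bounded $\|f\|$.* Pass to a subsequence along which $U^*f\to f_\infty$ and $U^*BU/\Delta\to\Gamma$. By Corollary 3, the mean and covariance in (12) converge in probability to $f_\infty$ and $\Gamma$, and $U^*\hat GU\to I_r$. The denominator of (11) tends to $1$, because $f^*\hat Gf$ is bounded in probability. Therefore $NS$ and $\|Z\|^2$ both converge in law to
$$\|f_\infty+\Gamma^{1/2}u\|^2 .$$

It remains to exclude an atom at $t$. The limit has no atom if $\Gamma\ne0$, and it vanishes identically if $\Gamma=0$ and $\beta=0$. So we need only show that $\Gamma\ne0$ when $\beta=1$.

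There is a unit vector $d\in\operatorname{range}H$ for which $\tilde d=(Q/q)^{1/2}d$ is bounded. Indeed, any $d$ works if $\theta$ is bounded, by (4). Otherwise take $d=v$, so that $\tilde d=\sqrt\tau f/\alpha$. The vector $\tilde d$ lies in the range of $U$. By (4) and $\|H\|^2\le r$,
$$\tilde d^*B\tilde d=d^*C(Q/q)^2d\ge\frac{d^*Cd}{\|C\|^2}\ge\frac{\lambda_{\min}(H^*CH)}{r\|C\|^2}.$$
The right side stays away from zero by A-2. As $\Delta\le1$, we conclude that $\Gamma\ne0$.

*4) The case $\|f\|\to\infty$.* By (4), $\theta$ is then unbounded. So $v\in\operatorname{range}H$ and $\|U^*f\|=\|f\|$. Corollary 3, applied to $f/\|f\|$, and (12) give
$$\|U^*\hat Gz\|=(1+o_p(1))\|f\|,\qquad z^*\hat Gz\le(2+o_p(1))(\|f\|^2+N).$$
By (11), $NS\to\infty$ in probability. By (13), so does $\|Z\|^2$. Both probabilities thus tend to one.

Every subsequence has a further subsequence falling under 3) or 4), which completes the proof. ∎

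**Remark 2.** In part 2), the conditions on $v$ and on $\gamma_N$ cannot both be removed. Take $N$ even, $c\le1$, $\rho=1/4\ge\kappa$ and $\tau=1$. Let the first $N/2$ diagonal entries of $C$ equal $2-e^{-N}$ and the others equal $e^{-N}$. Let $H=\mathbf e_1$ and $v=(\mathbf e_1+\mathbf e_N)/\sqrt2$.

Then $\theta\sim e^N$, and $|U^*f|^2\to\alpha^2/3$ under $\mathcal H_1$, so the predicted law depends on $\alpha$. However, $z$ is a multiple of $\mathbf e_N+O_p(\sqrt N e^{-N/2})$, and $\|\hat G\|=\tilde O(\sqrt n)$. By (11),
$$NS=\frac{N|\hat G_{1N}|^2}{\hat G_{11}\hat G_{NN}}+o_p(1),$$
and the leading term does not involve $\alpha$.
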